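\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{booktabs}
\usepackage{url}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Gin}{G_{\rm in}}
\newcommand{\Gout}{G_{\rm out}}

\begin{document}

\title{Which Half of Differential Privacy Is Expensive?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Differential privacy (DP) imposes two inequalities on a pair of neighboring datasets, and its asymmetric relaxations may keep only one. This paper asks whether the choice matters when $d$ overlapping counts of $n$ records are published. For a single count, the two directions are mirror images. We show that for many counts they differ polynomially. For $\eps n\ge d$, one direction requires error of order $d/\eps$, as pure DP does. The other, which is the direction of one-sided DP, has optimal error of order $\min\{d,\sqrt{d\log(2+\eps n/d)}\}/\eps$, with no $\delta$ and no dependence on the data universe. We determine both errors up to constant factors for all $n$, $d$, and $\eps\le1$. We then extend the upper bound to every directed policy, where the relevant parameter is the in-degree. For monotone policies, we obtain it with strictly one-sided error.
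\end{abstract}

\section{Introduction}
Differential privacy (DP)~\cite{dmns} bounds the ratio between the output distributions of two neighboring datasets from above and from below. Takagi et al.~\cite{adp} observed that having both bounds rules out \emph{one-sided error}. For example, a DP mechanism can never certify that few infected people visited a location. Their asymmetric differential privacy (ADP), like the earlier one-sided differential privacy (OSDP)~\cite{osdp}, drops one bound for some pairs of datasets.

However, their mechanisms degrade when there are many locations. If a person may visit any subset of $d$ locations, the asymmetric Laplace mechanism (ALap) has error $d/\eps$ per count, and its sparse vector version stops at the first noisy count above the threshold. Linear growth in $d$ is unavoidable under pure DP~\cite{ht}. The usual escape is to accept a failure probability $\delta$ and add Gaussian noise of scale about $\sqrt d/\eps$. Asymmetry suggests a different question: \emph{which of the two bounds causes the linear growth?}

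Concretely, compare a dataset in which Alice's trajectory is counted with one in which her record is blank. The first bound says that no output becomes much more likely when she is counted, so her presence is deniable. This is the direction used in~\cite{adp} to certify safe locations. The second says that no output becomes much more likely when her record is blank, so her absence is deniable. This is what OSDP requires when sensitive records, such as those of people who opted out, are left out of the counts. One-sided Laplace noise treats the two bounds identically, up to its sign.

We show that the first bound alone forces error $d/\eps$ as soon as $\eps n\ge d$. The second forces it only when $\eps n$ is exponential in $d$. With $m=\eps n$, the optimal error under the second bound is
\begin{equation}\label{eq:rate}
\Theta\Big(\frac1\eps\min\Big\{m,\ \sqrt m,\ \sqrt{d\log(2+m/d)},\ d\Big\}\Big).
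\end{equation}
The terms $\sqrt m$ and $d$ are attained by the two basic mechanisms of~\cite{osdp}. To our knowledge, the third term is new. At $m=d^2$, it lowers the error from $d/\eps$ to $\sqrt{d\log d}/\eps$.

The idea is to thicken the tails of Gaussian noise only where the policy demands it. To make presence deniable, a dataset must imitate every record that could be added to it, and there are $2^d$ of those. To make absence deniable, it need only imitate the removal of its own $n$ records. The noise then depends on the data, and the main difficulty is to control its normalizing constant.

We make the following contributions.
\begin{itemize}
\item We prove \eqref{eq:rate} for all parameters (Theorem~\ref{thm:main}). The new mechanism is unbiased. With slightly more noise, it also satisfies ordinary $(\eps,\delta)$-DP.
\item We treat every directed policy, including DP, Blowfish privacy, OSDP, and ADP. Error $O(\sqrt{d\log(2dR)}/\eps)$ is achievable, where $R$ is at most the larger of $m$ and the maximum \emph{in}-degree. Together with the Laplace mechanism, this is optimal for each policy with $m\ge d$ and $R\ge d^{1+\Omega(1)}$ (Theorem~\ref{thm:all}).
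\item For monotone policies, we attain the same upper bound with one-sided error, using gamma noise (Theorem~\ref{thm:path}).
\end{itemize}

\subsection{Related Work}
\paragraph*{Asymmetric definitions}
Doudalis et al.~\cite{osdp} answer counts over non-sensitive records by subsampling (OsdpRR) or by exponential noise (OsdpLaplace), and ALap generalizes the latter. Ghazi et al.~\cite{gkkms} show that subsampling converts the first of the two bounds above into pure DP. The two directions are also formulated side by side in the expository note~\cite{blog}. Blowfish privacy~\cite{blowfish,haney} describes policies by graphs, which are undirected.

\paragraph*{Pure DP}
For a universe $\mathcal X$, pure DP allows error of order $\min\{d,\sqrt{d\log|\mathcal X|},\sqrt{m\log|\mathcal X|}\}/\eps$; see~\cite{nik} and~\cite[Theorem 12.1]{css}. With $2^d$ possible trajectories and $m\ge d$, this is still $d/\eps$. Our lower bound adapts the packing method and random queries of Hardt and Talwar~\cite{ht} and De~\cite{de} to directed paths. The bound $d/\eps$ for the first direction is essentially their argument.

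\paragraph*{Envelopes}
Maximizing a likelihood over other datasets, with a discount for their distance, is the idea behind the extension theorem of Borgs et al.~\cite{bcsz}. Fitzsimons~\cite{fitz} applies such an envelope to multiplicative weights and obtains a pure DP bound that depends on $\log|\mathcal X|$. This is the closest technique to ours. We use convex envelopes, and the argument that compares normalizing constants in those works is not available to us because it needs symmetry. The Gaussian case of Lemma~\ref{lem:score} is the known fact that a Lipschitz score is sub-Gaussian; see~\cite{ac} and~\cite[Lemma 4]{ckmm}.

\section{Background}
We first express the privacy definitions as directed graphs and then state the problem. Table~\ref{tab:notation} collects the notation. Throughout, $0<\eps\le1$, logarithms are natural, and implied constants are absolute unless indicated.

\begin{table}[t]
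\centering
\begin{tabular}{@{}cl@{}}
\toprule
Symbol & Meaning\\ \midrule
$X=(x^1,\dots,x^n)$ & A dataset over a finite universe $\mathcal X$.\\
$c(x)\in\{0,1\}^d$ & The conditions that record $x$ satisfies.\\
$f(X)=\sum_i c(x^i)$ & The $d$ counts.\\
$m=\eps n$ & The effective size of a dataset.\\
$\rho(w,x)$ & The directed distance from $w$ to $x$.\\
$K$ & The maximum in-degree of the policy.\\
$H$ & The number of records with an incoming edge.\\
$R$ & $\max\{K,\min\{H,m\}\}$.\\
\bottomrule
\end{tabular}
\vspace{6pt}
\caption{Notation.}\label{tab:notation}
\end{table}

\subsection{Directed Policies}
\begin{definition}[$(\eps,G)$-privacy]
A policy $G$ is a directed graph on $\mathcal X$ with no loops and at least one edge. Write $X\to X'$ if $X'$ results from replacing one record $x$ of $X$ by $x'$, where $x\to x'$ is an edge. A mechanism $M$ is $(\eps,G)$-private if, for all $X\to X'$ and all events $S$,
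\[
\Pr[M(X)\in S]\le\e^\eps\Pr[M(X')\in S].
\]
\end{definition}

The complete graph gives $\eps$-DP, and symmetric graphs give Blowfish privacy. OSDP has all edges that leave a sensitive record. For $(\eps,p)$-ADP, we use the relation analyzed in~\cite[Section IV-B]{adp}: all edges $x\to x'$ except those with $p(x)={\rm True}$ and $p(x')={\rm False}$.

The two halves of DP are two stars on $\{0,1\}^d$. The policy $\Gin$ has the edges $x\to0$, and $\Gout$ has the edges $0\to x$, for $x\ne0$. Thus, $\Gout$ is OSDP with $0$ as the only sensitive record. A mechanism for $\Gout$ also counts the non-sensitive records under \emph{any} OSDP policy: first map each sensitive record to $0$ and each other record $x$ to $c(x)$.

\subsection{Problem Setting: Many Counts}
The error of a mechanism is
\[
\err(M)=\max_X\ \frac1d\,\E\|M(X)-f(X)\|_1 .
\]
All our upper bounds in fact hold for each coordinate separately. Let $\opt(G,c)$ be the infimum of the error over $(\eps,G)$-private mechanisms, and let $\opt(G)=\max_c\opt(G,c)$.

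On either star, the maximum is attained by $c(x)=x$. Indeed, after complementing coordinates, any $c$ has $c(0)=0$, and it then maps the ends of each edge to the ends of an edge or to equal records.

We call $c$ \emph{decreasing} if $c(x)\ge c(x')$ coordinatewise on every edge $x\to x'$, and define \emph{increasing} likewise. We let $\Delta\ge1$ be an upper bound on $\|c(w)-c(x)\|_2$ over pairs with $\rho(w,x)<\infty$. The choice $\Delta=\sqrt d$ is always valid.

\section{Limits of Directed Policies}\label{sec:lower}
This section bounds the error from below. Packing needs only one inequality, provided that many well-separated datasets have short directed paths into a common dataset. We first give two ways to arrange this and then choose parameters for a given policy.

\begin{lemma}\label{lem:pack}
Let $r,s\ge1$ and $L\ge16$ be integers with
\[
\eps rs+2\le\min\{(s/4)\log L,\ d/96\}.
\]
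Let $v_{k,l}$, for $k\in[s]$ and $l\in[L]$, be distinct records. Suppose that either
\begin{itemize}
\item[(a)] $n\ge rsL$, and there are edges $w_{k,l}\to v_{k,l}$ such that no $w_{k,l}$ is one of the $v$'s; or
\item[(b)] $n\ge rs$, and there are edges $v_{k,l}\to w$ for a common $w$.
\end{itemize}
Then $\opt(G)\ge r\sqrt s/288$.
\end{lemma}
\begin{proof}
We define datasets $X^*$ and $X_T$ for $T\in[L]^s$. In case (a), $X^*$ has $r$ copies of each $v_{k,l}$ and arbitrary padding, and $X_T$ replaces the $r$ copies of each $v_{k,T_k}$ by $w_{k,T_k}$. In case (b), $X^*$ has $n$ copies of $w$, and $X_T$ replaces $r$ of them by $v_{k,T_k}$ for each $k$. In both cases, a directed path of length $rs$ leads from $X_T$ to $X^*$.

Draw the vectors $c(v_{k,l})$ independently and uniformly, and put $c=0$ elsewhere. Draw $T,T'$ independently and uniformly. They agree in at least $s/2$ places with probability at most $2^sL^{-s/2}\le L^{-s/4}$. If they differ in $q>s/2$ places, the coordinates of $(f(X_T)-f(X_{T'}))/r$ are independent copies of $Y={\rm Bin}(2q,1/2)-q$. Since $\E Y^2=q/2$ and $\E Y^4\le3(\E Y^2)^2$, the Paley--Zygmund inequality gives $\Pr[|Y|\ge\sqrt s/3]\ge1/12$. By the Chernoff bound, at least $d/24$ coordinates are this large, except with probability $\e^{-d/96}$. Hence, with $\gamma=rd\sqrt s/72$,
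\[
\Pr[\|f(X_T)-f(X_{T'})\|_1<\gamma]\le\pi:=2\e^{-\eps rs-2}.
\]
Fix $c$ for which this holds over the choice of $T,T'$. By Tur\'an's theorem, at least $1/\pi$ of the vectors $f(X_T)$ are pairwise at distance at least $\gamma$.

Suppose that $M$ is private and $\err(M)\le\gamma/(4d)$. The open balls of radius $\gamma/2$ around these vectors are disjoint. By Markov's inequality, each has probability at least $1/2$ under its own $M(X_T)$, and hence at least $\e^{-\eps rs}/2$ under $M(X^*)$. Their total probability is at least $\e^2/4>1$, a contradiction.
\end{proof}

\begin{proposition}\label{prop:lower}
Let $D=\min\{d,m\}$. Every policy satisfies
\[
\opt(G)=\Omega\Big(\frac1\eps\min\Big\{D,\sqrt R,\sqrt{D\log(2+R/D)}\Big\}\Big).
\]
\end{proposition}
\begin{proof}
Put $\mu=\e^{-18}\min\{D,R\}$. If $\mu<1$, it suffices to prove $\opt(G)=\Omega(\min\{n,1/\eps\})$. Take an edge $w\to v$, and let $c(w)=0$ and $c(v)=(1,\dots,1)$. Let $X$ consist of copies of $w$, and obtain $X'$ by changing $k=\min\{n,\lceil1/\eps\rceil\}$ of them to $v$. As $\eps k\le2$,
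\begin{align*}
kd&\le\E\|M(X)-f(X)\|_1+\E\|M(X)-f(X')\|_1\\
&\le(1+\e^2)\,d\cdot\err(M).
\end{align*}

Now let $\mu\ge1$, and choose the positive integers
\begin{gather*}
\ell=\lfloor\min\{\mu,\tfrac1{18}\log(R/\mu)\}\rfloor,\qquad s=\lfloor\mu/\ell\rfloor,\\
r=\lceil\ell/\eps\rceil,\qquad L=\lceil\e^{16\ell}\rceil .
\end{gather*}
Then $\eps rs+2\le4\ell s\le\min\{(s/4)\log L,d/96\}$, and
\[
\max\{4,2\ell\}\,sL\le s\,\e^{18\ell}\le R.
\]
If $R=K$, case (b) of Lemma~\ref{lem:pack} applies, because $\eps rs\le2\mu\le m$. Otherwise, $H\ge4sL$ and $m\ge2\ell sL\ge\eps rsL$. Choose one edge into each of the $H$ records, color all records red or blue at random, and keep the chosen edges that go from blue to red. Some coloring keeps at least $H/4$ edges, so case (a) applies.

In both cases, $288\,\eps\cdot\opt(G)\ge\ell\sqrt s\ge\sqrt{\ell\mu/2}$. This is $\Omega(\sqrt R)$ if $R\le D$. If $R>D$, it is $\Omega(\min\{D,\sqrt{D\log(2+R/D)}\})$.
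\end{proof}

\section{Envelope Noise}
This section develops the noise that our mechanisms share. We define it, give a criterion for privacy, and prove a tail bound that holds uniformly over datasets.

\subsection{Definition}
Fix a scale $\sigma>0$. We use two \emph{base potentials} $\psi$, each with an open domain $U$ and equal to $+\infty$ outside it. The \emph{Gaussian} base has $U=\R^d$ and
\[
\psi(u)=\|u\|_2^2/(2\sigma^2).
\]
The \emph{gamma} base has $U=(0,\infty)^d$ and
\[
\psi(u)=\sum_{j}\Big(\frac{u_j}\sigma-2-2\log\frac{u_j}{2\sigma}\Big).
\]
Both are closed and strictly convex, with minimum $0$.

A \emph{penalty} is a convex Lipschitz function $\Phi:\R^d\to[0,\infty)$ with $\Phi(0)=0$. For the gamma base, it must also be nondecreasing in each coordinate. Sums of penalties are penalties. A superscript $*$ on a function denotes its convex conjugate.

\begin{definition}[Envelope noise]
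The distribution $Q_\Phi$ has density $\e^{-V_\Phi}/Z_\Phi$, where $Z_\Phi=\int\e^{-V_\Phi}$ and
\begin{align}
V_\Phi(\xi)&=\min_b\{\psi(\xi-b)+\Phi^*(b)\}\label{eq:primal}\\
&=\sup_y\{\ip y\xi-\psi^*(y)-\Phi(y)\}.\label{eq:dual}
\end{align}
\end{definition}

Thus, the base noise may be shifted by $b$ at the price $\Phi^*(b)$. The two formulas agree by Fenchel duality, since $\Phi$ is finite everywhere~\cite[Theorem 16.4]{rock}.

We have $\Phi^*\ge0$ and $\Phi^*(0)=0$. The domain of $\Phi^*$ is bounded, and for the gamma base it lies in $[0,\infty)^d$. Consequently, $V_\Phi$ is convex, is finite exactly on $U$, and satisfies $0\le V_\Phi\le\psi$. Also, $0<Z_\Phi<\infty$.

For $\xi\in U$, let $b$ be the unique minimizer in \eqref{eq:primal}, and put
\[
u=\xi-b,\qquad y=\nabla\psi(u).
\]
The optimality condition is $b\in\partial\Phi(y)$, so this $y$ attains the supremum in \eqref{eq:dual}. We call $y$ the \emph{score}. Under $\E_\Phi$ and $\Pr_\Phi$, the vectors $b,u,y$ are these functions of $\xi\sim Q_\Phi$.

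\subsection{Privacy Guarantee}
Assign a penalty $\phi_x$ to every record. The \emph{envelope mechanism} outputs $f(X)+\xi$, where $\xi\sim Q_{\Phi_X}$ and $\Phi_X=\sum_i\phi_{x^i}$.

\begin{proposition}\label{prop:privacy}
The envelope mechanism is $(\eps,G)$-private if the following hold.
\begin{itemize}
\item[(P1)] For every edge $x\to x'$ and every $y\in\R^d$,
\[
\ip y{c(x)}+\phi_x(y)\le\ip y{c(x')}+\phi_{x'}(y)+\eps/2.
\]
\item[(P2)] $\E_\Phi\,\e^{\phi_x(y)}\le\e^{\eps/2}$ for every record $x$ and penalty $\Phi$.
\end{itemize}
\end{proposition}
\begin{proof}
Let $X\to X'$ replace $x$ by $x'$. By \eqref{eq:dual} and (P1), every output $z$ satisfies
\[
V_{\Phi_X}(z-f(X))\ge V_{\Phi_{X'}}(z-f(X'))-\eps/2.
\]
It remains to show that $Z_{\Phi_{X'}}\le\e^{\eps/2}Z_{\Phi_X}$. Let $\Phi$ be the sum of the penalties of the $n-1$ shared records. Since $\phi_x\ge0$, we have $Z_\Phi\le Z_{\Phi_X}$. Substituting the score $y$ of $\xi$ under $\Phi$ into \eqref{eq:dual} for $\Phi_{X'}$ gives
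\[
V_{\Phi_{X'}}(\xi)\ge V_\Phi(\xi)-\phi_{x'}(y)\qquad(\xi\in U).
\]
Therefore, $Z_{\Phi_{X'}}\le Z_\Phi\,\E_\Phi\e^{\phi_{x'}(y)}\le\e^{\eps/2}Z_\Phi$.
\end{proof}

\subsection{Tails of the Score}
The distribution $Q_\Phi$ can be far from the base distribution. Nevertheless, its score obeys bounds that do not depend on $\Phi$.

\begin{lemma}\label{lem:score}
Let $\Phi$ be any penalty. For the Gaussian base,
\[
\E_\Phi\,\e^{\ip yh}\le\e^{\|h\|_2^2/(2\sigma^2)}\qquad(h\in\R^d).
\]
For the gamma base,
\[
\E_\Phi\,\e^{\ip yh}\le\e^{8\|h\|_2^2/\sigma^2}\qquad(h\in[0,\sigma]^d).
\]
For both bases, $\E_\Phi|u_j|\le8\sigma$ for every $j$.
\end{lemma}
\begin{proof}
Using the minimizer for $\xi$ as a candidate for $\xi-h$ gives $V_\Phi(\xi-h)\le V_\Phi(\xi)-\psi(u)+\psi(u-h)$. Since $\e^{-V_\Phi(\xi-h)}$ integrates to $Z_\Phi$,
\begin{equation}\label{eq:shift}
\E_\Phi\,\e^{\psi(u)-\psi(u-h)}\le1\qquad(h\in\R^d).
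\end{equation}
For the Gaussian base, the exponent is $\ip yh-\|h\|_2^2/(2\sigma^2)$, which proves the first bound. Expanding it at $h=0$ gives $\E y_j^2\le\sigma^{-2}$. As $u=\sigma^2y$, we get $\E|u_j|\le\sigma$.

For the gamma base, $\e^{-\psi(u)}$ is proportional to $\prod_j\nu(u_j/\sigma)$, where $\nu(s)=s_+^2\e^{-s}$, and $\sigma y_j=1-2\sigma/u_j$. For $s>0$ and $0\le\alpha\le1$,
\[
s^2\e^{-2\alpha/s}\le(s-\alpha)_+^2+\alpha^2 .
\]
This is immediate if $s<\alpha$. Otherwise, it follows from $\e^{-t}\le1-t+t^2/2$ for $t\ge0$. Multiplying by $\e^{\alpha-s}$ and using $\e^{\alpha-s}\le8\nu(s+1)$ yields
\[
\e^{\alpha(1-2/s)}\le\frac{\nu(s-\alpha)+8\alpha^2\nu(s+1)}{\nu(s)} .
\]
Take the product over $j$, with $s=u_j/\sigma$ and $\alpha=h_j/\sigma$, and expand it. This bounds $\e^{\ip yh}$ by a nonnegative combination of the functions in \eqref{eq:shift}, with constant weights summing to $\prod_j(1+8h_j^2/\sigma^2)$. The second bound follows.

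Finally, apply \eqref{eq:shift} to a shift of $t\sigma$ in coordinate $j$. Since $\nu(s-t)/\nu(s)\ge\e^t/4$ for $s\ge2t>0$, we obtain $\Pr[u_j\ge2t\sigma]\le4\e^{-t}$. Integration gives $\E u_j\le8\sigma$.
\end{proof}

For the rest of the paper, $\lambda\ge1$ is a parameter, and
\begin{equation}\label{eq:param}
a=\eps/4,\qquad\sigma=24\Delta\sqrt\lambda/\eps .
\end{equation}

\begin{corollary}\label{cor:tail}
Let $\|v\|_2\le\Delta$ and $k\ge1$. For the gamma base, assume also that $v\in[0,1]^d$ and $\lambda\le9\Delta^2$. For every penalty $\Phi$, the variable $\zeta=\ip yv-ak$ satisfies
\[
\Pr\nolimits_\Phi[\zeta\ge0]\le\e^{-\lambda k},\qquad
\E_\Phi(\e^\zeta-1)_+\le\frac\eps8\,\e^{-\lambda k}.
\]
\end{corollary}
\begin{proof}
Let $\tau=8\lambda/\eps\ge1$. Then $8\tau^2\Delta^2/\sigma^2\le\lambda$, and $\tau\le\sigma$ if $\lambda\le9\Delta^2$. Lemma~\ref{lem:score} with $h=\tau v$ gives $\E\e^{\tau\zeta}\le\e^{\lambda-2\lambda k}\le\e^{-\lambda k}$. The first claim is Markov's inequality. The second follows from $(\e^\zeta-1)_+\le\e^{\tau\zeta}/\tau$, which holds by Bernoulli's inequality.
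\end{proof}

\section{Mechanisms}
We now choose the penalties. The first choice is specific to $\Gout$ and gives the exact logarithm in \eqref{eq:rate}. The second applies to all policies and supports one-sided error.

\subsection{Asymmetric Gaussian Mechanism}
\subsubsection{Definition}
Let $\theta$ be the even $C^2$ function with $\theta(0)=0$ whose second derivative on $[0,\infty)$ is the tent function with support $[a,2a]$ and height $2/a$. It is convex and $1$-Lipschitz, and
\begin{equation}\label{eq:theta}
(|s|-2a)_+\le\theta(s)\le(|s|-a)_+ .
\end{equation}

\begin{definition}[AGauss]
For $\mathcal X=\{0,1\}^d$ and $c(x)=x$, ${\rm AGauss}_\lambda$ is the envelope mechanism with the Gaussian base, $\Delta=\sqrt d$, and $\phi_x(y)=\theta(\ip yx)$.
\end{definition}

\subsubsection{Privacy analysis}
\begin{theorem}\label{thm:agpriv}
${\rm AGauss}_\lambda$ is $(\eps,\Gout)$-private for every $\lambda\ge1$ and every $n$.
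\end{theorem}
\begin{proof}
For the edge $0\to x$, (P1) reads $0\le\ip yx+\theta(\ip yx)+2a$, which follows from \eqref{eq:theta}. By \eqref{eq:theta} and Corollary~\ref{cor:tail},
\[
\E_\Phi\e^{\phi_x(y)}\le1+\sum_\pm\E_\Phi(\e^{\pm\ip yx-a}-1)_+\le1+\eps/4,
\]
which gives (P2).
\end{proof}

\subsubsection{Utility analysis}
We use the Brascamp--Lieb inequality~\cite[Theorem 4.1]{bl} for linear functions. It states that if $\xi$ has density proportional to $\e^{-V}$, where $V$ is $C^2$ on $\R^d$ with positive definite Hessian, then ${\rm Cov}(\xi)\preceq\E[(\nabla^2V(\xi))^{-1}]$.

\begin{theorem}\label{thm:agutil}
${\rm AGauss}_\lambda(X)$ has mean $f(X)$, and its covariance is at most
\[
\frac{576\,d\lambda}{\eps^2}\,I+\frac{16\,\e^{-\lambda}}{\eps}\sum_ix^i(x^i)^\top .
\]
For $\lambda=\log(\e+m/d)$, each count therefore has mean squared error at most $592\,d\lambda/\eps^2$.
\end{theorem}
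\begin{proof}
By \eqref{eq:dual}, $V=V_{\Phi_X}$ is the conjugate of
\[
F(y)=\sigma^2\|y\|_2^2/2+\sum_i\theta(\ip y{x^i}).
\]
Since $F$ is even, so is $V$, and the noise has mean zero. Since $F$ is $C^2$ and strongly convex, $\nabla F$ is a $C^1$ diffeomorphism of $\R^d$ with inverse $\nabla V$. Hence, $V$ is $C^2$ and
\[
(\nabla^2V(\xi))^{-1}=\sigma^2I+\sum_i\theta''(\ip y{x^i})\,x^i(x^i)^\top .
\]
Corollary~\ref{cor:tail} gives $\E\,\theta''(\ip y{x^i})\le(2/a)\cdot2\e^{-\lambda}=16\e^{-\lambda}/\eps$. The Brascamp--Lieb inequality now gives the covariance bound. For the stated $\lambda$, the diagonal entries of its second term are at most $16(d/m)n/\eps=16d/\eps^2$.
\end{proof}

\paragraph*{Remark}
Privacy needs only the left half of $\theta$. The right half makes the noise symmetric, which prevents a bias when many records point in similar directions.

Takagi et al.\ object that OSDP can expose a non-sensitive record completely, as subsampling does. A larger $\lambda$ protects these records as well.

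\begin{corollary}\label{cor:approx}
Let $0<\delta\le1/2$ and $\lambda=\log(2n/\delta)$. On every dataset, ${\rm AGauss}_\lambda(X)$ is within total variation distance $\delta$ of $\mathcal N(f(X),\sigma^2I)$. It is both $(\eps,\Gout)$-private and $(\eps,4\delta)$-DP.
\end{corollary}
\begin{proof}
By Corollary~\ref{cor:tail}, with probability at least $1-\delta$, we have $|\ip y{x^i}|<a$ for all $i$. On this event, $b=\nabla\Phi_X(y)=0$, so $V_{\Phi_X}(\xi)=\psi(\xi)$. Since $Z_{\Phi_X}\ge\int\e^{-\psi}$, the noise density is at most the Gaussian density there. This proves the first claim.

A Gaussian mechanism with $\ell_2$-sensitivity $\sqrt d$ is $(\eps/2,\delta)$-DP when $\sigma>2\sqrt{2d\log(1.25/\delta)}/\eps$~\cite[Theorem A.1]{dr}, which holds here. Passing to AGauss adds at most $(1+\e^{\eps/2})\delta\le3\delta$ to the second parameter.
\end{proof}

\subsection{Path Mechanism}
\subsubsection{Definition}
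Under a general policy, a record must imitate all records that have a directed path to it.

\begin{definition}[Path mechanism]
The path mechanism is the envelope mechanism with $\lambda=2\log(2dR)$ and
\[
\phi_x(y)=\max_{w:\,\rho(w,x)<\infty}\{\ip y{c(w)-c(x)}-a\,\rho(w,x)\}.
\]
It may use the Gaussian base for any $c$. It may use the gamma base if $c$ is decreasing and $\lambda\le9\Delta^2$.
\end{definition}

The term $w=x$ makes $\phi_x$ nonnegative. If $c$ is decreasing, every $c(w)-c(x)$ above lies in $\{0,1\}^d$, so $\phi_x$ is nondecreasing. Thus, $\phi_x$ is a penalty and Corollary~\ref{cor:tail} applies in both cases. At most $K^k$ records $w$ have $\rho(w,x)=k$, and $K\e^{-\lambda}\le1/4$. Therefore,
\begin{equation}\label{eq:kappa}
\sum_{w\ne x}\e^{-\lambda\rho(w,x)}\le2K\e^{-\lambda}\le\kappa:=\frac1{d^2R}.
\end{equation}

\subsubsection{Privacy analysis}
\begin{proposition}
The path mechanism is $(\eps,G)$-private.
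\end{proposition}
\begin{proof}
We have $\ip y{c(x)}+\phi_x(y)=\max_w\{\ip y{c(w)}-a\rho(w,x)\}$. An edge $x\to x'$ implies $\rho(w,x')\le\rho(w,x)+1$, which gives (P1). For (P2), bound $\e^{\phi_x(y)}-1$ by the sum of $(\e^{\zeta}-1)_+$ over the terms $\zeta$ with $w\ne x$ in the definition of $\phi_x$. Corollary~\ref{cor:tail} and \eqref{eq:kappa} give $\E_\Phi\e^{\phi_x(y)}\le1+\eps\kappa/8\le\e^{\eps/2}$.
\end{proof}

\subsubsection{Utility analysis}
\begin{theorem}\label{thm:path}
For every $G$ and $c$, there is an $(\eps,G)$-private mechanism $M$ such that, for all $X$ and $j$,
\[
\E|M(X)_j-f(X)_j|=O\big(\Delta\sqrt{\log(2dR)}/\eps\big).
\]
If $c$ is decreasing, $M$ can be chosen so that always $M(X)\ge f(X)$. If $c$ is increasing, it can be chosen so that always $M(X)\le f(X)$.
\end{theorem}
\begin{proof}
The noise of the path mechanism is $u+b$, and $\E|u_j|\le8\sigma$ by Lemma~\ref{lem:score}. We show that $\E\|b\|_\infty\le20/\eps$.

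Call $x$ \emph{active} if some term with $w\ne x$ in $\phi_x(y)$ is nonnegative. By Corollary~\ref{cor:tail} and \eqref{eq:kappa}, this has probability at most $\kappa$. If $x$ is inactive, $\phi_x$ vanishes near $y$, so $\partial\phi_x(y)=\{0\}$. In any case, $\partial\phi_x(y)\subseteq[-1,1]^d$. Since $b\in\sum_i\partial\phi_{x^i}(y)$, we get $\E\|b\|_\infty\le n\kappa$. If $m\le H$, then $m\le R$, and this is at most $1/\eps$.

Suppose instead that $H<m$, so that $H\le R$. Only records with an incoming edge can be active, so $\Pr[b\ne0]\le H\kappa\le d^{-2}$. Write $V=V_{\Phi_X}$. Since $\Phi_X$ vanishes on the $\ell_1$ ball of radius $a$,
\[
a\|b\|_\infty\le\Phi_X^*(b)\le V(\xi).
\]
Let $\xi_0$ minimize $\psi$. Then $V(\xi_0)=0$, and convexity gives $V((\xi+\xi_0)/2)\le V(\xi)/2$. Integrating, we obtain $\E\e^{V/2}\le2^d$. Hence, $\Pr[V>2d\log2+t]\le\e^{-t/2}$, and $(\E V^2)^{1/2}\le2d\log2+\sqrt8\le5d$. By the Cauchy--Schwarz inequality,
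\[
\E\|b\|_\infty\le a^{-1}\cdot5d\,\sqrt{\Pr[b\ne0]}\le20/\eps .
\]

With the Gaussian base, this proves the first claim. Now let $c$ be decreasing. If $\lambda\le9\Delta^2$, use the gamma base, whose envelope noise lies in $(0,\infty)^d$. Otherwise, use ALap, which adds independent exponential noise of mean $\Delta^2/\eps\le\Delta\sqrt\lambda/\eps$. It is private because an edge only lowers the counts, by at most $\Delta^2$ in total. For increasing $c$, apply this to $1-c$ and subtract the answers from $n$.
\end{proof}

\paragraph*{Remark}
For decreasing $c$, declare location $j$ safe when $M(X)_j\le t$. No such declaration is ever wrong. By Markov's inequality, a location whose count is below $t$ by twice the error bound is declared safe with probability at least $1/2$, however crowded the other locations are. For example, intersect the ADP relations that treat each fact ``did not visit location $j$'' as non-sensitive. This leaves exactly the edges with $c(x)\ge c(x')$. If there are polynomially many feasible routes, each visiting at most $k$ of the $d$ locations, the margin is $O(\sqrt{k\log(2d)}/\eps)$, compared with $k/\eps$ for ALap.

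\section{Optimality}
We now compare the mechanisms with the lower bound, first for the two stars and then for all policies.

\subsection{The Two Halves of DP}
\begin{theorem}\label{thm:main}
For all $n,d\ge1$ and $0<\eps\le1$, $\opt(\Gout)$ is given by \eqref{eq:rate}, whereas
\[
\opt(\Gin)=\Theta(\min\{m,d\}/\eps).
\]
The latter is also the optimal error for $c(x)=x$ under every $(\eps,p)$-ADP policy on $\{0,1\}^d$.
\end{theorem}
\begin{proof}
Under any policy, the output $0$ has error at most $n=m/\eps$, and the Laplace mechanism has error $d/\eps$. For $\Gout$, OsdpRR~\cite{osdp} reveals each nonzero record independently with probability $q=1-\e^{-\eps}\ge\eps/2$. Its sum divided by $q$ is unbiased, with variance at most $n/q\le2m/\eps^2$ per count. Theorems~\ref{thm:agpriv} and~\ref{thm:agutil} give the remaining term of \eqref{eq:rate}.

For the lower bounds, we apply Proposition~\ref{prop:lower}. The policy $\Gout$ has $K=1$ and $H=2^d-1$.
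\begin{itemize}
\item If $m\le d$, then $D=m$ and $R=\max\{1,m\}$, which gives $\Omega(\min\{m,\sqrt m\}/\eps)$.
\item If $d<m\le H$, then $D=d$ and $R=m$, which gives \eqref{eq:rate} directly.
\item If $m>H$, then $D=d$ and $R=2^d-1$. Both $\sqrt R$ and $\log(2+R/d)$ are $\Omega(d)$, which gives $\Omega(d/\eps)$.
\end{itemize}
The policy $\Gin$ has $R=2^d-1$ for every $m$, so the same calculation gives $\Omega(D/\eps)$.

Finally, in an ADP policy, some record receives an edge from all others: take one with $p(x)={\rm True}$, or any record if there is none. After complementing coordinates, the policy contains $\Gin$.
\end{proof}

\paragraph*{Remark}
The dependence of the noise on the data is necessary. If a fixed additive noise is $(\eps,\Gout)$-private for one $n$, it is private for every $n$, with the same error. Taking $m\ge2^d$ in \eqref{eq:rate} shows that this error is $\Omega(d/\eps)$.

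\subsection{Arbitrary Policies}
\begin{theorem}\label{thm:all}
Fix $\eta>0$. If $m\ge d$, every policy with $R\ge d^{1+\eta}$ satisfies
\[
\opt(G)=\Theta_\eta\Big(\frac1\eps\sqrt{d\,\min\{d,\log(2R)\}}\Big).
\]
For every increasing or decreasing $c$, the upper bound is attained with one-sided error.
\end{theorem}
\begin{proof}
For the upper bound, take the better of Theorem~\ref{thm:path} and the Laplace mechanism, replacing the latter by ALap for one-sided error. Here, $\log(2dR)\le2\log(2R)$. For the lower bound, apply Proposition~\ref{prop:lower} with $D=d$. Since $R\ge d$, we have $R=\Omega(d\log(2+R/d))$. Since $R/d\ge R^{\eta/(1+\eta)}$, we have $\log(2+R/d)=\Omega_\eta(\log(2R))$.
\end{proof}

In particular, under $\Gout$ with $m\ge d^{1+\eta}$, a guarantee of never overcounting costs only a constant factor. Crowded locations can then be certified from opt-in data with a margin of $O(\sqrt{d\log(2m)}/\eps)$.

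\section{Conclusion}
We determined the cost of each half of DP for many counting queries. Making presence deniable costs as much as pure DP. Making absence deniable costs about as much as the Gaussian mechanism on datasets of polynomial size, and it needs no $\delta$. The difference comes from the number of records that each record must imitate, which is its in-degree in the policy.

Our results have limitations. For one-sided error under $\Gout$, the bounds match when $m\ge d^{1+\eta}$, but they differ by up to a factor of order $\sqrt{\log d}$ when $m$ is close to $d$. We have not determined the one-sided rate for $m<d$, or the rate for general policies outside the range of Theorem~\ref{thm:all}. The noise distributions are log-concave, but we assume exact samples and do not analyze running time. The constants are not optimized, and we have not evaluated the mechanisms on data.

\begin{thebibliography}{99}
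\bibitem{dmns} C. Dwork, F. McSherry, K. Nissim, and A. Smith, ``Calibrating noise to sensitivity in private data analysis,'' in \emph{TCC}, 2006.
\bibitem{adp} S. Takagi, F. Kato, Y. Cao, and M. Yoshikawa, ``Asymmetric differential privacy,'' arXiv:2103.00996.
\bibitem{osdp} S. Doudalis, I. Kotsogiannis, S. Haney, A. Machanavajjhala, and S. Mehrotra, ``One-sided differential privacy,'' arXiv:1712.05888.
\bibitem{ht} M. Hardt and K. Talwar, ``On the geometry of differential privacy,'' in \emph{STOC}, 2010.
\bibitem{gkkms} B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, and A. Sealfon, ``Individualized privacy accounting via subsampling with applications in combinatorial optimization,'' in \emph{ICML}, 2024.
\bibitem{blog} ``One-sided differential privacy,'' DifferentialPrivacy.org, \url{https://differentialprivacy.org/one-sided/}.
\bibitem{blowfish} X. He, A. Machanavajjhala, and B. Ding, ``Blowfish privacy: Tuning privacy-utility trade-offs using policies,'' in \emph{SIGMOD}, 2014.
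\bibitem{haney} S. Haney, A. Machanavajjhala, and B. Ding, ``Design of policy-aware differentially private algorithms,'' arXiv:1404.3722.
\bibitem{nik} A. Nikolov, ``Private query release via the Johnson--Lindenstrauss transform,'' in \emph{SODA}, 2023.
\bibitem{css} H. Chen, D. N. Sridharan, and D. Steurer, ``Pure privacy for structured problems in polynomial time,'' arXiv:2612.34609.
\bibitem{de} A. De, ``Lower bounds in differential privacy,'' in \emph{TCC}, 2012.
\bibitem{bcsz} C. Borgs, J. Chayes, A. Smith, and I. Zadik, ``Private algorithms can always be extended,'' arXiv:1810.12518.
\bibitem{fitz} J. Fitzsimons, ``Pure-DP statistical query release at the conjectured square-root rate,'' arXiv:2607.20418.
\bibitem{ac} J. Altschuler and S. Chewi, ``Shifted composition II: Shift Harnack inequalities and curvature upper bounds,'' arXiv:2401.00071.
\bibitem{ckmm} S. Chewi, A. Kalavasis, A. Mehrotra, and O. Montasser, ``DDPM score matching and distribution learning,'' arXiv:2504.05161.
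\bibitem{rock} R. T. Rockafellar, \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem{bl} H. J. Brascamp and E. H. Lieb, ``On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation,'' \emph{J. Funct. Anal.}, vol. 22, pp. 366--389, 1976.
\bibitem{dr} C. Dwork and A. Roth, ``The algorithmic foundations of differential privacy,'' \emph{Found. Trends Theor. Comput. Sci.}, vol. 9, 2014.
\end{thebibliography}

\end{document}
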